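\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\G}{\mathsf G}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\LL}{\mathrm L^2}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dv}{div}

\title{Additive comparisons for Ideal and Hybrid Slice Sampling}
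\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing comparisons bound the relaxation time of Hybrid Slice Sampling by the product of the ideal and the on-slice relaxation times. We show that the product can be replaced by the sum when the on-slice kernel mixes preconditioned Hit-and-Run with a move along a ray. This holds with a dimension-free constant for every convex measure, a class containing all log-concave and many heavy-tailed distributions. It follows from an inequality between Dirichlet forms, which also transfers asymptotic variances and weak Poincar\'e inequalities. For convex measures on $\R^d$ with at most Cauchy tails, the worst-case relaxation time has order $d^2$ for both the hybrid and the ideal sampler. Without the ray move it has order $d^4$.
\end{abstract}

\section{Introduction}

Slice sampling \cite{Neal} is a Markov chain Monte Carlo method for a distribution
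\[
\pi(\mathrm dx)=Z^{-1}\varpi(x)\dd x,\qquad Z=\int_{\R^d}\varpi(x)\dd x\in(0,\infty),
\]
where we take $d\ge2$. From a state $x$ it draws a level $t$ uniformly from $(0,\varpi(x))$ and then moves within the slice $\G(t):=\{\varpi>t\}$. \emph{Ideal} Slice Sampling, with kernel $U$, draws the new state from the uniform distribution $\nu_t$ on the slice. This is rarely feasible. \emph{Hybrid} Slice Sampling, with kernel $H$, takes one step of a $\nu_t$-reversible on-slice kernel $H_t$ instead.

How much is lost by this substitution? Power, Rudolf, Sprungk and Wang \cite{PRSW} compare the two Dirichlet forms. Write $\trel$ for the inverse spectral gap. If the $H_t$ are positive and have relaxation time at most $\tau$, their result gives
\begin{equation}\label{eq:product}
\trel(U)\le\trel(H)\le\tau\cdot\trel(U).
\end{equation}
The upper bound charges a full equilibration of the slice for every ideal step. For Hit-and-Run on the slices, $\tau$ depends on their shape and may be infinite. The paper \cite{PRSW} ends by suggesting \emph{on-slice preconditioning}, for instance by John ellipsoids. Preconditioning by the covariance of each slice is now known to give $\tau=O(d^2)$. The product in \eqref{eq:product} is then still of order $d^3$ for log-concave targets and $d^4$ for Cauchy tails, in the worst case.

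We show that such preconditioning alone does not avoid the product, but that one further one-dimensional move does. The resulting sampler is Algorithm~\ref{alg}. Its matrices $\Sigma_t$ and its \emph{anchors} $z$ are specified in Section~\ref{sec:main}.

\begin{algorithm}[h]
\caption{Hit-and-Run and ray moves within slice sampling}\label{alg}
\begin{algorithmic}[1]
\State Given the current state $x$, draw $t$ uniformly from $(0,\varpi(x))$.
\State With probability $1/2$, draw $\theta\sim\mathcal N(0,\Sigma_t)$ and \textbf{return} a uniform point of the chord $(x+\R\theta)\cap\G(t)$.
\State Otherwise choose one of the two anchors $z$ of the level $t$ at random. Draw $\rho$ with density proportional to $\rho^{d-1}$ on $\{\rho>0:z+\rho(x-z)\in\G(t)\}$, and \textbf{return} $z+\rho(x-z)$.
\end{algorithmic}
\end{algorithm}

Suppose that $\varpi^{-1/d}$ is convex, and let $\tau$ be the supremum of the relaxation times of the Hit-and-Run step on the slices. Theorem~\ref{thm:main} implies that Algorithm~\ref{alg} satisfies
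\begin{equation}\label{eq:sum}
\trel(U)\le\trel(H)\le C\,\big(\trel(U)+\tau\big),\qquad \tau\le Cd^2,
\end{equation}
with $C$ independent of the dimension and the target. No smoothness, symmetry, moments or bounds on the conditioning of the slices are needed. Whenever $\trel(U)\ge\tau$, \emph{one move along a line is as good as an exact sample from the slice}, up to a constant. The theorem says more: the Dirichlet forms of $H$ and $U$ agree up to a constant on the whole part of the spectrum of $U$ that relaxes more slowly than $\tau$.

The proof uses a change of variables that turns the region under the graph of $\varpi$ into a convex set in $\R^{d+1}$. There Hit-and-Run moves horizontally. The ray move controls vertical displacements of the size by which the ideal sampler changes its level. We combine the two by solving a divergence equation, whose horizontal and vertical parts are paid for separately. This is why the costs add.

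\emph{Outline:} Section~\ref{sec:prelim} collects the geometric tools. Section~\ref{sec:main} states and proves the comparison. Section~\ref{sec:examples} derives optimal worst-case rates, and shows that \eqref{eq:sum} can fail if the ray move is dropped or the convexity assumption is weakened. Two lemmas are proved in the appendices.

\subsection{Related work}

Comparisons between hybrid and ideal samplers were developed in \cite{LR,QJW,PRSW}, the last using the weak Poincar\'e framework of \cite{ALPW}. They allow general on-slice kernels and are multiplicative. Gaps of the ideal sampler are studied in \cite{NRS,Schar}. Rudolf and Sch\"ar \cite{RS} recently used \eqref{eq:product} to prove dimension-free gaps for Gibbsian polar slice sampling on rotationally invariant targets. That method also has a radial update, but a different reference measure. Here the reference measure is always Lebesgue measure.

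We rely on two recent results. One is the proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture \cite{BKL,BK}. The other is the gap bound of Kook and Vempala \cite{KV} for Hit-and-Run on a convex body; see also \cite{Zhang}. The idea of bounding the Hit-and-Run Dirichlet form through a divergence equation comes from \cite{KV}.

Our ray move is the snooker move of \cite{GRG} with a fixed anchor, and our change of variables is a ratio-of-uniforms transformation. The HITRO algorithm \cite{KLP} runs Hit-and-Run on a ratio-of-uniforms region, which is convex when $\varpi^{-1/(d+1)}$ is convex. For that smaller class, \cite{KV,BKL} already give a chain on $\R^{d+1}$ with relaxation time $O(d^2)$ after rounding. This does not cover heavier tails, and gives no comparison between slice samplers. Other samplers for densities with convex level sets appear in \cite{CDV,FJ}. We know of no earlier additive comparison for general log-concave targets.

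\section{Preliminaries}\label{sec:prelim}

For a $\mu$-reversible kernel $P$ let $\cE_\mu(P,f):=\langle f,(\Id-P)f\rangle_\mu$. Let $\trel(P)\in[0,\infty]$ be the smallest constant with $\Var_\mu(f)\le\trel(P)\,\cE_\mu(P,f)$ for all $f\in\LL(\mu)$. We omit $\mu$ when it is clear. All our kernels are positive operators, so $\trel(P)\ge1$. The asymptotic variance of ergodic averages of a centred function $f$ is
\begin{equation}\label{eq:asvar}
\mathrm{var}(P,f)=2\sup_{g\in\LL(\mu)}\big\{2\langle f,g\rangle_\mu-\cE_\mu(P,g)\big\}-\|f\|_\mu^2 .
\end{equation}

A \emph{convex body} is a nonempty, bounded, open, convex set $K$, equipped with its uniform distribution. It is \emph{$b$-isotropic} if $b^{-1}\Id\preceq\Cov(K)\preceq b\,\Id$. We write $|K|$ for its volume and $\sigma(K):=|\partial K|/|K|$ for its ratio of surface area to volume. Gradients of vector fields carry the Hilbert--Schmidt norm. In this section and the appendices, $c,C>0$ are constants that depend at most on $b$.

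We use two kernels on $K$. Hit-and-Run with directions $\theta\sim\mathcal N(0,\Sigma)$ is $\cH_{K,\Sigma}:=\E P_\theta$, where $P_\theta$ averages over chords parallel to $\theta$. For $z\in\R^d$, not necessarily in $K$, the \emph{ray kernel} $\cR_{K,z}$ is the conditional expectation given $(x-z)/|x-z|$. These are steps 2 and 3 of Algorithm~\ref{alg}. Both are reversible, positive and equivariant under affine maps.

\subsection{Tools from convex geometry}

We use the following known results.
\begin{itemize}
\item[(F1)] Every log-concave probability measure $\mu$ on $\R^n$ satisfies $\Var_\mu(f)\le C\|\Cov(\mu)\|_{\mathrm{op}}\int|\nabla f|^2\dd\mu$ for locally Lipschitz $f$, with universal $C$ \cite[Theorem~1.1]{BKL}.
\item[(F2)] If $K\subset\R^d$ contains a unit ball and has Poincar\'e constant $C_P$, then $\trel(\cH_{K,\Id})\le Cd^2C_P$ \cite[Theorem~1.1]{KV}. A $b$-isotropic body contains a ball of radius $b^{-1/2}$ \cite[Theorem~4.1]{KLS}. By (F1) it therefore satisfies $\trel(\cH_{K,\Id})\le Cd^2$.
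\item[(F3)] A nonnegative concave function $\ell$ on a convex body satisfies $\E\ell^k\le k!\,(\E\ell)^k$ for $k\in\mathbb N$ \cite{Berwald}.
\item[(F4)] A centred log-concave density on $\R^2$ with covariance between $b^{-1}\Id$ and $b\,\Id$ is bounded by $Ce^{-c|x|}$; see \cite{KS}.
\end{itemize}
Inner parallel sets of a convex body have smaller surface area. Hence
\begin{equation}\label{eq:layer}
|\{x\in K:\operatorname{dist}(x,\partial K)<\varepsilon\}|\le\varepsilon\,\sigma(K)\,|K|.
\end{equation}

\begin{lemma}\label{lem:section}
Let $K\subset\R^{n-1}\times\R$ be $b$-isotropic with centroid $(\bar y,\bar v)$. Suppose that the last coordinate has density at least $1/b$ at $v$. Then the section $K_v:=\{y:(y,v)\in K\}$ is $C$-isotropic, and its centroid is within distance $C$ of $\bar y$.
\end{lemma}

\begin{proof}
For a unit vector $\theta$, apply (F4) to the joint law of $\theta\cdot(y-\bar y)$ and the centred last coordinate. Dividing by the marginal density shows that on $K_v$ the variable $\theta\cdot(y-\bar y)$ has density at most $Ce^{-c|\cdot|}$. So its second moment is at most $C$ and its variance is at least $c$.
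\end{proof}

The next lemma is the duality argument of \cite[Proposition~2.1]{KV}.

\begin{lemma}\label{lem:dual}
Let $K\subset\R^d$ be a convex body and $b^{-1}\Id\preceq\Sigma\preceq b\,\Id$. For $u\in H^1_0(K;\R^d)$ and $f\in\LL(K)$ we have $\|\dv u\|_{\LL(K)}\le\|\nabla u\|_{\LL(K)}$ and
\[
\Big|\int_Kf\dv u\dd x\Big|\le C\,\big(|K|\,\cE(\cH_{K,\Sigma},f)\big)^{1/2}\,\|\nabla u\|_{\LL(K)} ,
\]
where the norms refer to Lebesgue measure.
\end{lemma}

\begin{proof}
The first claim follows from Plancherel's identity. Let $\theta=\Sigma^{1/2}\gamma$ with $\gamma$ standard Gaussian. Put $g_\theta:=\partial_\theta(\gamma\cdot\Sigma^{-1/2}u)=\gamma^{\mathsf T}M\gamma$, where $M=\Sigma^{-1/2}(\nabla u)\Sigma^{1/2}$. Then $\E g_\theta=\dv u$ and $\E g_\theta^2\le(\dv u)^2+2|M|^2$. Also $P_\theta g_\theta=0$, because $u$ vanishes on the boundary. Thus $\int f\dv u=\E\int(f-P_\theta f)g_\theta$, and the Cauchy--Schwarz inequality finishes the proof.
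\end{proof}

The last two tools are proved in Appendices~\ref{app:field} and~\ref{app:surface}. The second says that Hit-and-Run cannot be fast on a round body with a large surface.

\begin{lemma}\label{lem:field}
Let the probability measure $\mu$ have a log-concave density $\rho$ that is positive exactly on a convex body $\Omega\subset\R^n$. Let $g$ be bounded with $\mu(g)=0$. Then there is $w\in H^1_{\mathrm{loc}}(\Omega;\R^n)$ such that $\rho w$, extended by zero, satisfies $\dv(\rho w)=\rho g$ in the sense of distributions on $\R^n$, and
\[
\int|w|^2\dd\mu\le C\|\Cov(\mu)\|_{\mathrm{op}}\int g^2\dd\mu,\qquad\int|\nabla w|^2\dd\mu\le\int g^2\dd\mu .
\]
\end{lemma}

\begin{lemma}\label{lem:surface}
Every $b$-isotropic convex body $K\subset\R^d$ satisfies
$\sigma(K)^2\le C\,\trel(\cH_{K,\Id})$.
\end{lemma}

\section{Hybrid and Ideal Slice Sampling on convex measures}\label{sec:main}

\begin{assumption}\label{ass}
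The set $\{\varpi>0\}$ is open, and $W:=\varpi^{-1/d}\colon\R^d\to(0,\infty]$ is convex.
\end{assumption}

These are the densities of Borell's full-dimensional \emph{convex measures} \cite{Borell}. Put $m(t):=|\G(t)|$. The nonempty slices are open, convex and of finite volume, so they are convex bodies. Moreover $\varpi$ is bounded: if $\inf W=0$, convexity gives $|\{W<r\}|\ge(r/2)^d|\{W<1\}|$ for $r<1$, which contradicts $\int m(t)\dd t=Z$.

Let $(X,T)$ be uniform on $\{(x,t):0<t<\varpi(x)\}$. For a hybrid sampler with on-slice kernels $H_t$, \cite[Lemmas~17 and~18]{PRSW} state that
\begin{equation}\label{eq:forms}
\cE_\pi(H,f)=\E\,\cE_{\nu_T}(H_T,f),\qquad\cE_\pi(U,f)=\E\,\Var(f(X)\mid T).
\end{equation}
We work with the variables
\[
S:=T^{1/d},\qquad Y:=SX,\qquad L:=\log S .
\]
The pair $(Y,S)$ has density $d/(Zs)$ on
\[
B:=\{(y,s):s>0,\ sW(y/s)<1\}.
\]
This set is convex, because the perspective of a convex function is convex. Its sections are $B_s=s\,\G(s^d)$, and by the Brunn--Minkowski inequality $A(s):=|B_s|$ is log-concave.

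The density of $L$ is $q(l)=(d/Z)A(e^l)$ on an interval $(-\infty,l_{\max})$. It is unimodal and bounded. Fix a mode $l_0\le l_{\max}$, reading $q(l_0)$ as a limit if $l_0=l_{\max}$. For $0<h\le1$ define the increasing function
\[
\xi_h(l):=\frac{l-l_0}{h}+\operatorname{sgn}(l-l_0)\log\frac{q(l_0)}{q(l)},\qquad l<l_{\max}.
\]

We can now specify Algorithm~\ref{alg}. A tolerance $\kappa\ge1$ allows its parameters to be known only roughly.

\medskip\noindent
\textbf{Setting $\mathsf{RaySlice}(\pi,\kappa)$:}
\begin{enumerate}
\item \emph{Preconditioners.} The matrices $\Sigma_t$ are measurable in $t$ and satisfy $\kappa^{-1}\Cov(\nu_t)\preceq\Sigma_t\preceq\kappa\,\Cov(\nu_t)$.
\item \emph{Bands.} Take numbers $(r_j)_{j\in\mathbb Z}$ with $2\le r_{j+1}-r_j\le2\kappa$. The bands are the nonempty intervals $I_j:=\{l:r_j\le\xi_1(l)<r_{j+2}\}$. Each $l$ lies in exactly two bands. A band has length at most $4\kappa$, and $q$ varies on it by a factor of at most $e^{4\kappa}$.
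\item \emph{Anchors.} Let the subscript $j$ denote conditioning on $L\in I_j$. The exact anchor is the regression slope $z_j^*:=\Cov_j(Y,S)/\Var_j(S)$. We allow any $z_j$ with $\Cov_j(Y-Sz_j)\preceq\kappa\,\Cov_j(Y-Sz_j^*)$.
\end{enumerate}
With $\cH_t:=\cH_{\G(t),\Sigma_t}$, the on-slice kernels and the on-slice relaxation time are
\[
H_t:=\frac12\cH_t+\frac14\sum_{j:\ d^{-1}\log t\,\in I_j}\cR_{\G(t),z_j},\qquad\tau:=\sup_{0<t<\|\varpi\|_\infty}\trel(\cH_t).
\]
In Sections~\ref{sec:main} and~\ref{sec:examples}, constants $c,C$ depend only on $\kappa$, and $\asymp$ denotes equality up to such constants. By (F2) we have $1\le\tau\le Cd^2$.

\subsection{Comparison results}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $H$ be the kernel of the setting $\mathsf{RaySlice}(\pi,\kappa)$, and put $D:=\Id-U$. Then
\begin{equation}\label{eq:main}
c\,D(\Id+\tau D)^{-1}\ \preceq\ \Id-H\ \preceq\ D\qquad\text{on }\LL(\pi).
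\end{equation}
Equivalently, for all $f\in\LL(\pi)$,
\begin{equation}\label{eq:main2}
c\,\min_{g\in\LL(\pi)}\Big\{\cE_\pi(U,g)+\tau^{-1}\|f-g\|_\pi^2\Big\}\le\cE_\pi(H,f)\le\cE_\pi(U,f).
\end{equation}
\end{theorem}

The minimum is attained at $g=(\Id+\tau D)^{-1}f$, which gives the equivalence. The comparison in \cite[Corollary~13]{PRSW} has a multiple of $D/\tau$ on the left of \eqref{eq:main}. We gain a factor of order $\tau$ on the spectral subspace where $D\le1/\tau$, that is, on the slow modes of the ideal sampler.

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main} the following hold.
\begin{enumerate}
\item $\trel(U)\le\trel(H)\le C(\trel(U)+\tau)$. In particular, $H$ has a spectral gap if and only if $U$ has one.
\item For every centred $f\in\LL(\pi)$,
\[
\mathrm{var}(U,f)\le\mathrm{var}(H,f)\le C\big(\mathrm{var}(U,f)+\tau\|f\|_\pi^2\big).
\]
\item Let $\|f\|_{\mathrm{osc}}:=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$. Suppose that $U$ satisfies the weak Poincar\'e inequality $\|f\|_\pi^2\le r\,\cE_\pi(U,f)+\beta(r)\|f\|_{\mathrm{osc}}^2$ for all $r>0$ and all bounded centred $f$. Then, for the same $r$ and $f$,
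\[
\|f\|_\pi^2\le C(r+\tau)\,\cE_\pi(H,f)+2\beta(r)\|f\|_{\mathrm{osc}}^2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The reciprocal of $\lambda/(1+\tau\lambda)$ is $\lambda^{-1}+\tau$. So the first two claims follow from \eqref{eq:main}, the spectral theorem and \eqref{eq:asvar}. For the third, note that $g=(\Id+\tau D)^{-1}f$ is a convex combination of the functions $U^nf$. It is therefore centred, and $\|g\|_{\mathrm{osc}}\le\|f\|_{\mathrm{osc}}$. Now use $\|f\|_\pi^2\le2\|f-g\|_\pi^2+2\|g\|_\pi^2$, the assumed inequality for $g$, and \eqref{eq:main2}.
\end{proof}

\begin{remark}
Step 1 below, applied with the exact anchor, shows that the matrices $\Cov(\nu_t)$ are comparable within a band. One matrix and one vector per band therefore suffice. Both can be read off from a constant-factor approximation of the covariance of the convex body $\{(y,s)\in B:\log s\in I_j\}$, which is a standard rounding problem. Our bounds count transitions with these parameters fixed. They do not include the cost of finding the bands and estimating the parameters.
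\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

We first prove an additive inequality on an interval of levels, and then join the intervals. For an interval $J$ of levels put
\[
\mathcal V_J(f):=\min_{a\in\R}\E\big[(f(X)-a)^2\mathbf 1_{L\in J}\big],\qquad\cE_J(f):=\E\big[\cE_{\nu_T}(H_T,f)\mathbf 1_{L\in J}\big].
\]

\begin{proposition}\label{prop:local}
For every interval $J$ contained in a band and every bounded $f$,
\[
\mathcal V_J(f)\le C\big(\tau+d^2|J|^2\big)\,\cE_J(f).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: normalization.} Let $J\subseteq I_j$ have positive length. Multiply $\varpi$ by a constant so that $J$ corresponds to $1<s<1+\ell$. Then $\ell\asymp|J|$, and $s\asymp1$ on the whole band. After an affine change of $x$ we may also assume $z_j=0$ and $\Cov_j(Y)=\Id$.

Since $q$ is constant up to a bounded factor on $I_j$, the variable $\tilde S:=S/|I_j|$ has conditional density $\asymp1$ on its range. Hence $\Var_j(\tilde S)\asymp1$. The condition on the anchor gives $\Var_j(\theta\cdot Y+a\tilde S)\ge|\theta|^2/\kappa$ for all $\theta$ and $a$. The standard deviation of the same variable is also at least $c|a|-|\theta|$. So $\Cov_j((Y,\tilde S))\asymp\Id$.

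The conditional law of $(Y,\tilde S)$ is within a bounded factor of the uniform law on a convex body. That body is therefore $C$-isotropic, and Lemma~\ref{lem:section} applies to all its sections. Thus every $B_s$ in the band is $C$-isotropic, and their centroids lie within distance $C$ of a common point.

Write $t=s^d$. It follows that $\Sigma_t\asymp\Id$. We have $\sigma(MK)\le\|M^{-1}\|_{\mathrm{op}}\,\sigma(K)$ for invertible $M$, since $\sigma(K)$ is the total variation of $\nabla\mathbf 1_K/|K|$. Lemma~\ref{lem:surface} applied to $\Sigma_t^{-1/2}\G(t)$ now gives
\[
\lambda:=2\sup_{1<s<1+\ell}\sigma(B_s)\le C\sqrt\tau .
\]

Put $\Omega:=\{(y,s)\in B:1<s<1+\ell\}$ and $F(y,s):=f(y/s)$, and define
\[
e_1:=\int_1^{1+\ell}A(s)\,\cE(\cH_t,f)\dd s,\qquad e_2:=\int_1^{1+\ell}A(s)\,\cE(\cR_{\G(t),0},f)\dd s .
\]
For the rest of the proof, $\|\cdot\|$ is the $\LL$ norm for Lebesgue measure on $\Omega$. The density of $(Y,S)$ is constant up to a bounded factor on $\Omega$. So it suffices to find $a\in\R$ with
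\begin{equation}\label{eq:goal}
\|F-a\|^2\le C(\tau+d^2\ell^2)(e_1+e_2).
\end{equation}

\emph{Step 2: a divergence equation.} The horizontal distance $\delta(y,s):=\operatorname{dist}(y,\partial B_s)$ is concave on $\Omega$, and so is $\omega:=\min\{1,\lambda\delta\}$. By \eqref{eq:layer}, $\omega=1$ on at least half of each section. In the coordinates $(y,s/\ell)$, the probability measure with density proportional to $\omega^2$ is log-concave. Its density is at most twice the uniform one, so its covariance is at most $C\,\Id$ by Step 1.

Let $a$ be the mean of $F$ under this measure, and put $N:=\|\omega(F-a)\|$. Apply Lemma~\ref{lem:field} to $F-a$ in these coordinates. Denote the horizontal and vertical parts of the resulting field by $w$ and $w_0$. Then $u:=\omega^2w$ and $v:=\ell\omega^2w_0$, extended by zero, satisfy
\begin{equation}\label{eq:div}
\dv_yu+\partial_sv=\omega^2(F-a)\mathbf 1_\Omega\qquad\text{on }\R^{d+1},
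\end{equation}
together with $\|\omega w\|\le CN$, $\|\omega\nabla_yw\|\le N$ and $\|v\|\le C\ell N$. As $|\nabla_y\omega|\le\lambda$,
\begin{equation}\label{eq:ubound}
\|\nabla_yu\|\le\|\omega\nabla_yw\|+2\lambda\|\omega w\|\le C\sqrt\tau\,N .
\end{equation}
Also $\|u/\delta\|\le\lambda\|\omega w\|<\infty$. Cutting off near the boundary therefore shows that $u(\cdot,s)\in H^1_0(B_s;\R^d)$ for almost every $s$. In particular $\dv_yu\in\LL(\R^{d+1})$, with norm at most $\|\nabla_yu\|$.

We have no bound on $\partial_s\omega$, but we do not need one. Equation \eqref{eq:div} itself shows that $\partial_sv$ belongs to $\LL(\R^{d+1})$, vanishes outside $\Omega$, and satisfies
\begin{equation}\label{eq:vbound}
\|\partial_sv\|\le C\sqrt\tau\,N .
\end{equation}
Multiplying \eqref{eq:div} by $F$ and integrating gives
\begin{equation}\label{eq:split}
N^2=\int_\Omega F\dv_yu+\int_\Omega F\,\partial_sv .
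\end{equation}
By Lemma~\ref{lem:dual} on each section and \eqref{eq:ubound}, the first integral is at most $C\sqrt{\tau e_1}\,N$.

\emph{Step 3: the vertical part.} Define nodes $s_k:=1+2^k/d$ for $k\le0$ and $s_k:=1+(k+1)/d$ for $k\ge0$. Let $(\eta_k)_{k\in\mathbb Z}$ be the piecewise linear partition of unity on $(1,\infty)$ with $\eta_k(s_k)=1$ and support $[s_{k-1},s_{k+1}]$. Then $|\eta_k'(s)|\le d+2/(s-1)$.

For almost every $y$, the function $v(y,\cdot)$ belongs to $H^1(\R)$ and vanishes for $s\le1$. Hardy's inequality gives $\|v/(s-1)\|\le2\|\partial_sv\|$. Hence, by \eqref{eq:vbound},
\begin{equation}\label{eq:pieces}
\sum_k\|\partial_s(\eta_kv)\|^2\le C\big(\|\partial_sv\|^2+d^2\|v\|^2\big)\le C(\tau+d^2\ell^2)N^2 .
\end{equation}

Next consider
\[
r(s):=m(s^d)\,\cE(\cR_{\G(s^d),0},f)=\min_\varphi\int_{\G(s^d)}(f-\varphi)^2\dd x ,
\]
where $\varphi$ ranges over functions that are constant on rays from the origin. The slices are nested, so $r$ is nonincreasing. For each $k$ with $s_{k-1}<1+\ell$, let $\varphi_k$ be a bounded minimizer at $s=s_{k-1}$. The other values of $k$ have $\eta_kv=0$.

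The point of the ray move is that $\varphi_k(y/s)=\varphi_k(y)$ does not depend on $s$. Thus $\int\varphi_k\,\partial_s(\eta_kv)=0$, and
\begin{equation}\label{eq:vertical}
\int_\Omega F\,\partial_sv=\sum_k\int_\Omega(F-\varphi_k)\,\partial_s(\eta_kv).
\end{equation}
For $s\ge s_{k-1}$, nestedness gives $\int_{B_s}(F-\varphi_k)^2\dd y\le s^dr(s_{k-1})$. We have $s_{k+1}-s_{k-1}\le6(s_{k-1}-s_{k-2})$ and $(s_{k+1}/s_{k-2})^d\le e^3$. Since $r$ is nonincreasing,
\[
\int_{\Omega\cap\{s_{k-1}<s<s_{k+1}\}}(F-\varphi_k)^2\le6e^3\int_{s_{k-2}}^{s_{k-1}}s^dr(s)\dd s .
\]
The right-hand sides sum to at most $6e^3e_2$. By \eqref{eq:pieces} and the Cauchy--Schwarz inequality, \eqref{eq:vertical} is at most $C((\tau+d^2\ell^2)e_2)^{1/2}N$. So \eqref{eq:split} yields
\begin{equation}\label{eq:N}
N^2\le C(\tau+d^2\ell^2)(e_1+e_2).
\end{equation}

\emph{Step 4: removing the weight.} Let $\bar F(s)$ be the mean of $F$ on $B_s$. By the definition of $\tau$ we have $\|F-\bar F\|^2\le\tau e_1$. Since $\omega=1$ on half of each section,
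\[
\|\bar F-a\|^2\le2\|\omega(\bar F-a)\|^2\le4N^2+4\tau e_1 .
\]
Hence $\|F-a\|^2\le4N^2+5\tau e_1$, and \eqref{eq:goal} follows from \eqref{eq:N}.
\end{proof}

We apply the proposition at the scale where its two terms balance. Put
\[
h:=\min\{1/2,\sqrt\tau/d\}.
\]
Since $\tau\le Cd^2$, we have $d^2h^2\asymp\tau$. Call the nonempty intervals $J_k:=\{l:k\le\xi_h(l)<k+1\}$, $k\in\mathbb Z$, \emph{cells}. A cell has length at most $h$, and $q$ varies on it by a factor of at most $e$. The increments of $\xi_1$ are at most those of $\xi_h$, so any two adjacent cells lie in a common band.

\begin{lemma}\label{lem:cells}
If the cells $J_k$ and $J_n$ lie on the same side of $l_0$ and $J_n$ is the farther one, then $|J_n|\le e^{h|n-k|}|J_k|$.
\end{lemma}

\begin{proof}
Almost everywhere, $\xi_h'(l)=h^{-1}+e^l\,|(\log A)'(e^l)|$. Since $\log A$ is concave, $|(\log A)'|$ does not decrease as one moves away from the mode. So $\xi_h'(l')\ge e^{-|l'-l|}\xi_h'(l)$ when $l$ lies between $l_0$ and $l'$. If $|\xi_h(l')-\xi_h(l)|=|n-k|$, then $|l'-l|\le h|n-k|$. Integrating the derivative of $\xi_h^{-1}$ gives the claim.
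\end{proof}

\begin{proposition}\label{prop:level}
For every bounded $f$ there is a bounded Lipschitz function $\psi$ with
\[
\E\big(f(X)-\psi(L)\big)^2\le C\tau\,\cE_\pi(H,f),\qquad\E\,\psi'(L)^2\le Cd^2\,\cE_\pi(H,f).
\]
\end{proposition}

\begin{proof}
Let $p_k:=\PP(L\in J_k)$ and $a_k:=\E[f(X)\mid L\in J_k]$, and let $a$ be the step function equal to $a_k$ on $J_k$. For adjacent cells,
\[
\mathcal V_{J_k\cup J_{k+1}}(f)=\mathcal V_{J_k}(f)+\mathcal V_{J_{k+1}}(f)+\frac{p_kp_{k+1}}{p_k+p_{k+1}}(a_{k+1}-a_k)^2 .
\]
Summing Proposition~\ref{prop:local} over these pairs and using \eqref{eq:forms} gives
\begin{equation}\label{eq:discrete}
\E\big(f(X)-a(L)\big)^2+\sum_k\min\{p_k,p_{k+1}\}(a_{k+1}-a_k)^2\le C\tau\,\cE_\pi(H,f).
\end{equation}

We smooth $a$ outwards from the mode. Let $\psi(l_0)$ be $a_0$ if $p_0>p_{-1}$, and $a_{-1}$ otherwise. Define $\psi$ by
\[
h\,\psi'(l)=\operatorname{sgn}(l-l_0)\big(a(l)-\psi(l)\big).
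\]
Consider the right side of $l_0$. Let $l_k$ be the left endpoint of $J_k$. Put $\Delta_0:=a_0-\psi(l_0)$ and $\Delta_k:=a_k-a_{k-1}$ for $k\ge1$. For $l\in J_n$ and $0\le k\le n$,
\[
a(l)-\psi(l)=\sum_{i=0}^n\Delta_ie^{-(l-l_i)/h},\qquad e^{-(l-l_k)/h}\sqrt{q(l)}\le e^{-(n-k)/2}\sqrt{q(l_k)},
\]
where the inequality follows from the definition of $\xi_h$. Lemma~\ref{lem:cells} gives $q(l_k)|J_n|\le e^{1+h(n-k)}p_k$. As $h\le1/2$,
\[
\Big(\int_{J_n}(a-\psi)^2q\Big)^{1/2}\le\sqrt e\,\sum_{k=0}^ne^{-(n-k)/4}\sqrt{p_k}\,|\Delta_k| .
\]
By Young's convolution inequality, $\int_{l>l_0}(a-\psi)^2q\le C\sum_{k\ge0}p_k\Delta_k^2$.

For $k\ge1$, Lemma~\ref{lem:cells} and the monotonicity of $q$ give $p_k\le e^hp_{k-1}$. The choice of $\psi(l_0)$ gives $p_0\Delta_0^2\le\min\{p_{-1},p_0\}(a_0-a_{-1})^2$. So the last sum is bounded by a constant times the sum in \eqref{eq:discrete}. The same argument applies on the left of $l_0$. Therefore
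\[
h^2\,\E\,\psi'(L)^2=\E\big(a(L)-\psi(L)\big)^2\le C\tau\,\cE_\pi(H,f).
\]
Together with \eqref{eq:discrete} and $\tau/h^2\le Cd^2$, this proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is \cite[Theorem~12]{PRSW}; it follows from \eqref{eq:forms} and the positivity of $H_t$. For the lower bound we may take $f$ bounded, by density. With $\psi$ from Proposition~\ref{prop:level}, put $g(X):=\E[\psi(L)\mid X]$. Jensen's inequality gives $\|f-g\|_\pi^2\le C\tau\,\cE_\pi(H,f)$.

Given $X$, the variable $\log\varpi(X)-dL$ is standard exponential, and that distribution has Poincar\'e constant $4$. By \eqref{eq:forms},
\begin{align*}
\cE_\pi(U,g)&\le\E\big(g(X)-\psi(L)\big)^2=\E\,\Var(\psi(L)\mid X)\\
&\le4d^{-2}\,\E\,\psi'(L)^2\le C\,\cE_\pi(H,f).
\end{align*}
This proves \eqref{eq:main2}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Optimal rates for heavy-tailed targets}

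For $\alpha>0$, let $\mathcal M_{d,\alpha}$ be the class of targets for which $\{\varpi>0\}$ is open and $\varpi^{-1/(d+\alpha)}$ is convex. These targets satisfy Assumption~\ref{ass}, and the class grows as $\alpha$ decreases. It contains all log-concave targets and the Student-$t$ distribution with $\alpha$ degrees of freedom. It is closed under restriction to open convex sets.

\begin{corollary}\label{cor:minimax}
For $0<\alpha\le1$,
\[
\frac{d^2}{\alpha^2}\le\sup_{\pi\in\mathcal M_{d,\alpha}}\trel(U)\le\sup_{\pi\in\mathcal M_{d,\alpha}}\trel(H)\le C\,\frac{d^2}{\alpha^2}.
\]
\end{corollary}

Thus no positive on-slice kernel, not even exact sampling, improves the worst-case order of Algorithm~\ref{alg} on these classes.

\begin{proof}
The variable $R:=T^{1/(d+\alpha)}$ has density $r^{\alpha-1}a(r)$, where $a(r)\propto r^dm(r^{d+\alpha})$. The function $a$ is log-concave, by the argument used for $A$. So for each $r$ in the interior of its support there is $\lambda\in\R$ with $a(r')\le a(r)e^{-\lambda(r'/r-1)}$ for all $r'>0$. If $\lambda\le1$, this gives $\PP(R\le r)\le e\,r^\alpha a(r)/\alpha$. If $\lambda>1$, it gives $\PP(R>r)\le r^\alpha a(r)$.

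Now $r^\alpha a(r)$ is the density of $\log R$ at $\log r$. So $\log R$ has Cheeger constant at least $\alpha/e$, and Poincar\'e constant at most $4e^2/\alpha^2$. Since $L=(1+\alpha/d)\log R$, Proposition~\ref{prop:level} yields, for bounded $f$,
\[
\Var_\pi(f)\le2\,\E\big(f(X)-\psi(L)\big)^2+2\Var\,\psi(L)\le C(\tau+d^2/\alpha^2)\,\cE_\pi(H,f).
\]

For the lower bound, \eqref{eq:forms} gives $\cE_\pi(U,\log\varpi)\le\E(\log\varpi(X)-\log T-1)^2=1$. Hence
\begin{equation}\label{eq:varent}
\trel(U)\ge\Var_\pi(\log\varpi)
\end{equation}
whenever this variance is finite. For $\varpi(x)=(1+|x|^2)^{-(d+\alpha)/2}$, the variable $(1+|X|^2)^{-1}$ is $\mathrm{Beta}(\alpha/2,d/2)$. With the trigamma function $\Psi_1$, and since $d\ge2$,
\begin{equation}\label{eq:student}
\Var_\pi(\log\varpi)=\frac{(d+\alpha)^2}4\Big[\Psi_1\Big(\frac\alpha2\Big)-\Psi_1\Big(\frac{d+\alpha}2\Big)\Big]\ge\frac{(d+\alpha)^2}{\alpha^2}.
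\end{equation}
This proves the first inequality.
\end{proof}

\begin{example}
Consider the regression model $y=Mx+\varsigma\varepsilon$ with $n>d$ observations. Let $\varepsilon$ have density proportional to $\exp(-\|\varepsilon\|^p)$, for some norm and some $p>0$. Take the prior $\mathrm dx\,\mathrm d\varsigma/\varsigma$, with $x$ restricted to any open convex set. If $M$ has rank $d$ and $y$ is not in its range, the marginal posterior of $x$ is proportional to $\|y-Mx\|^{-n}$ on that set, and lies in $\mathcal M_{d,1}$. Hence $\trel(H)\le Cd^2$, uniformly in the data, the design, the norm and the constraint.
\end{example}

\begin{example}
For a Student-$t$ target with any $\alpha>0$ the slices are balls, and we take $\Sigma_t=\Cov(\nu_t)$. We claim that $\tau\le Cd$. By Lemma~\ref{lem:dual} it suffices to solve $\dv u=f$ on the unit ball, for centred $f$, with $u\in H_0^1$ and $\|\nabla u\|^2\le d\|f\|^2$. This is classical. For a homogeneous harmonic polynomial $f$ of degree $k\ge1$ take $u=(|x|^2-1)\nabla f/(2k)$, which has $\|\nabla u\|^2=(2+(d-2)/k)\|f\|^2$. For $f=\Delta\varphi$ with $\varphi\in C_c^\infty$ take $u=\nabla\varphi$, which has $\|\nabla u\|=\|f\|$. These subspaces are mutually orthogonal, both for $f$ and for $\nabla u$, and their span is dense among centred functions.

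Since $\Psi_1(x)-1/x$ is decreasing, \eqref{eq:varent} and the identity in \eqref{eq:student} give $\trel(U)\ge d(d+\alpha)/(2\alpha)\ge d/2$. So $\trel(H)\asymp\trel(U)$, uniformly in $d$ and $\alpha$. For Hit-and-Run alone, the comparison in \cite{PRSW} loses a factor of order $d^2$ on this target.
\end{example}

\subsection{On-slice preconditioning alone attains the product bound}

Let $H^\circ$ be the hybrid sampler with on-slice kernels $\cH_t$ and $\Sigma_t=\Cov(\nu_t)$. When the slices are simplices, this is the same as preconditioning by their John ellipsoids.

\begin{proposition}\label{prop:simplex}
Let $d\ge3$ and $\varpi(x)=(1+\sum_ix_i)^{-(d+1)}$ on $(0,\infty)^d$. Then
\[
\trel(U)\asymp\trel(H)\asymp d^2,\qquad\trel(H^\circ)\asymp d^4 .
\]
\end{proposition}

\begin{proof}
Let $f(x):=\log(1+\sum_ix_i)$. The variable $e^{-f(X)}$ is $\mathrm{Beta}(1,d)$, so $\Var_\pi(f)=\sum_{k=1}^dk^{-2}\ge1$. The first claim follows from \eqref{eq:varent} and Corollary~\ref{cor:minimax}. The upper bound for $H^\circ$ then follows from \eqref{eq:product}. It remains to show that $\cE_\pi(H^\circ,f)\le Cd^{-4}$.

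A slice is a simplex $\{x>0:\sum_ix_i<\rho\}$. Use the barycentric coordinates $\lambda_i=x_i/\rho$ and $\lambda_0=1-\sum_{i\ge1}\lambda_i$. In these coordinates $\cH_t$ is Hit-and-Run on the regular simplex, with $\theta$ uniform on the unit sphere of $\{\sum_{i\ge0}\theta_i=0\}$. The probability that a uniform point stays inside after a shift by $a\theta$ is $(1-|a|\,\|\theta\|_1/2)_+^d$. We always have $\|\theta\|_1\ge1$. By concentration on the sphere, $\|\theta\|_1\ge c\sqrt d$ except with probability $Ce^{-cd}$. A stationary step from $\lambda$ to $\lambda'$ therefore satisfies
\[
\E|\lambda-\lambda'|^2\le Cd^{-2}\,\E\|\theta\|_1^{-2}\le Cd^{-3}.
\]
By symmetry among the coordinates,
\begin{equation}\label{eq:bary}
\E(\lambda_0-\lambda_0')^2\le Cd^{-4}.
\end{equation}

On the slice, $f=\log(1+\rho(1-\lambda_0))$, whose derivative in $\lambda_0$ has modulus at most $(1-\lambda_0)^{-1}$. So the mean squared increment of $f$ is at most
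\[
4\,\E(\lambda_0-\lambda_0')^2+2\,\E\big[(1-\lambda_0)^{-2}\mathbf 1_{\lambda_0>1/2}\big]\le Cd^{-4}+C2^{-d}.
\]
This bound is uniform in $\rho$, and \eqref{eq:forms} completes the proof.
\end{proof}

\begin{remark}
The summand $\tau$ in \eqref{eq:sum} cannot be dropped. For the uniform distribution on a simplex we have $\trel(U)=1$, and the exact anchors are the centroid. The ray move resamples a radial factor of variance $O(d^{-2})$, so its Dirichlet form at $\lambda_0$ is at most $Cd^{-2}\Var(\lambda_0)$. With \eqref{eq:bary} and $\Var(\lambda_0)\asymp d^{-2}$, the exact parameters give $\trel(H)\asymp\tau\asymp d^2$.
\end{remark}

\subsection{Beyond convex measures}

The bound \eqref{eq:sum} can fail if only $\varpi^{-2/d}$ is convex. In particular, convexity of the slices is not enough.

\begin{example}
Let $d=2k\ge4$, write $x=(x',x'')\in\R^k\times\R^k$, and take
\[
\varpi(x)=\max\{1,\|x'\|_\infty\}^{-(k+1)}\,\mathbf 1_{\|x''\|_\infty<1}.
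\]
By symmetry the exact anchor of any band is $0$. Use this anchor and $\Sigma_t=\Cov(\nu_t)$. The gap of $U$ depends only on the volumes of the slices \cite{NRS}. So Corollary~\ref{cor:minimax} in dimension $k$ and (F2) give $\trel(U)+\tau\le Cd^2$. We show that $\trel(H)\ge cd^3$.

We can write $X=(\rho u',u'')$, where $\rho=T^{-1/(k+1)}$, the variable $\log\rho$ is standard exponential, and $u$ is independent of $\rho$ and uniform on $(-1,1)^d$. The function $f(x)=\log(|x'|/|x''|)$ thus has variance at least $1$. It is unchanged by the ray move.

The Hit-and-Run step moves $u$ along a chord of length $\ell$, in a uniform unit direction $\theta$. By \eqref{eq:chord} below, $\E\ell^4\le C\,\E\|\theta\|_1^{-4}\le Cd^{-2}$. The increment of $|u'|^2$ is at most $2\ell|\theta'\cdot u'|+\ell^2$ in modulus. Since $\E(\theta'\cdot u')^4\le C$, it has second moment at most $C/d$. The same holds for $|u''|^2$. Before and after the step, both squared norms exceed $k/6$ except with probability $Ce^{-cd}$, and their logarithms have fourth moments bounded by a polynomial in $d$. Hence $\cE_\pi(H,f)\le Cd^{-3}$.
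\end{example}

\appendix

\section{The divergence equation}\label{app:field}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
We use the standard $\LL$ method. Let $\mu_\varepsilon:=\mu*\mathcal N(0,\varepsilon\Id)$. Its density $\rho_\varepsilon$ is smooth, positive and log-concave. Put $\mathcal L_\varepsilon\varphi:=\rho_\varepsilon^{-1}\dv(\rho_\varepsilon\nabla\varphi)$. For $\varphi\in C_c^\infty(\R^n)$, Bochner's identity gives the first of the inequalities
\[
\|\nabla^2\varphi\|_{\mu_\varepsilon}^2\le\|\mathcal L_\varepsilon\varphi\|_{\mu_\varepsilon}^2,\qquad
\|\nabla\varphi\|_{\mu_\varepsilon}^2\le C\big(\|\Cov(\mu)\|_{\mathrm{op}}+\varepsilon\big)\|\mathcal L_\varepsilon\varphi\|_{\mu_\varepsilon}^2 .
\]
The second follows from (F1) and integration by parts.

The functions $\mathcal L_\varepsilon\varphi$ are dense among the centred functions in $\LL(\mu_\varepsilon)$; see \cite{CFM}. Extend $g$ by zero. Choose $\varphi_\varepsilon$ with $\|\mathcal L_\varepsilon\varphi_\varepsilon-g+\mu_\varepsilon(g)\|_{\mu_\varepsilon}\le\varepsilon$, and put $w_\varepsilon:=\nabla\varphi_\varepsilon$.

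As $\varepsilon\to0$, we have $\rho_\varepsilon\to\rho$ in $\mathrm L^1(\R^n)$ and locally uniformly in $\Omega$. So, along a subsequence, $w_\varepsilon$ converges weakly in $H^1_{\mathrm{loc}}(\Omega)$ to a field $w$. It obeys both required bounds by lower semicontinuity. Along a further subsequence, $\sqrt{\rho_\varepsilon}\,w_\varepsilon$ converges weakly in $\LL(\R^n)$, and its limit equals $\sqrt\rho\,w$ on $\Omega$. Since $\sqrt{\rho_\varepsilon}\to\sqrt\rho$ strongly in $\LL(\R^n)$, the fields $\rho_\varepsilon w_\varepsilon$ converge to $\rho w\mathbf 1_\Omega$ as distributions. Their divergences $\rho_\varepsilon\mathcal L_\varepsilon\varphi_\varepsilon$ converge to $\rho g$ in $\mathrm L^1(\R^n)$.
\end{proof}

\section{Surface area and Hit-and-Run}\label{app:surface}

Let $\mathbf n$ be the outer unit normal of $K$. For a subspace $E$ with orthogonal projection $\Pi_E$, put
\[
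\sigma_E(K):=|K|^{-1}\int_{\partial K}|\Pi_E\mathbf n| .
\]
By the coarea formula, this is the volume-weighted mean of $\sigma$ over the sections of $K$ parallel to $E$.

For a unit vector $\theta$ write $N(\theta):=\sigma_{\R\theta}(K)=2|\Pi_{\theta^\perp}K|/|K|$. Let $\ell_\theta(x)$ be the length of the chord through $x$ in direction $\theta$. As a function on $\Pi_{\theta^\perp}K$, it is concave and has mean $2/N(\theta)$. By (F3), its moments at a uniform point of $K$ satisfy
\begin{equation}\label{eq:chord}
\E_K\ell_\theta^{\,k}\le(k+1)!\,\big(2/N(\theta)\big)^k .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:surface}]
Since $K$ contains a ball of radius $b^{-1/2}$, we have $\sigma(K)\le Cd$. We may therefore assume $d\ge3$. The idea is to show that the normals of $K$ cannot concentrate near a plane. This makes directions with long chords rare.

\emph{Step 1.} We show that a $b$-isotropic body of dimension at least two satisfies, for every unit vector $e$,
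\begin{equation}\label{eq:onechord}
a:=\E_K\ell_e\ge c/\big(1+\sigma_{e^\perp}(K)\big).
\end{equation}
Write points as $(y,v)\in e^\perp\times\R$. Let $\phi(y)$ be the upper endpoint of the chord above $y$; it is concave. Put $\varepsilon:=1/(4\sigma_{e^\perp}(K))$. Let $K'$ be the set of points with $\ell_e\le4a$ that are at distance at least $\varepsilon$ from the boundary of their section parallel to $e^\perp$. By \eqref{eq:layer} and Markov's inequality, $K'$ has probability at least $1/2$.

For $(y,v)\in K'$ and $|y'-y|<\varepsilon$ we have $\phi(y')\ge v\ge\phi(y)-4a$. So every supergradient of $\phi$ at $y$ has norm at most $4a/\varepsilon$. Hence $\phi$ is $(4a/\varepsilon)$-Lipschitz on the projection of $K'$, and it has an extension from that set with the same constant. By (F1) and Chebyshev's inequality, the extension is within $Ca/\varepsilon$ of its mean with probability at least $3/4$.

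It follows that, with probability at least $1/4$, the coordinate $v$ lies in a fixed interval of length $Ca(1+1/\varepsilon)$. Its density is log-concave with variance at least $1/b$, and so is bounded by $C$. This proves \eqref{eq:onechord}.

\emph{Step 2.} Let $F$ be a plane with orthonormal basis $e,e'$, and consider the sections $K_r:=\{x\in K:e'\cdot x=r\}$. By Chebyshev's inequality, the values of $r$ at which the marginal density exceeds a small constant have probability at least $3/4$. These sections are $C$-isotropic by Lemma~\ref{lem:section}. The mean of $\sigma_{F^\perp}(K_r)$ is $\sigma_{F^\perp}(K)$. So with probability at least $1/2$ the section is $C$-isotropic and has $\sigma_{F^\perp}(K_r)\le4\sigma_{F^\perp}(K)$.

Applying \eqref{eq:onechord} in these sections gives $\E_K\ell_e\ge c/(1+\sigma_{F^\perp}(K))$. By \eqref{eq:chord}, $N(e)\le C(1+\sigma_{F^\perp}(K))$. The same holds for $e'$, so
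\[
\sigma(K)\le\sigma_{F^\perp}(K)+N(e)+N(e')\le C\big(1+\sigma_{F^\perp}(K)\big).
\]
If $\sigma(K)\le2C$, the lemma follows from $\trel\ge1$. Otherwise $\sigma_{F^\perp}(K)\ge c\,\sigma(K)$. This says that the normal at a uniform boundary point satisfies $\E\operatorname{dist}(\mathbf n,F)\ge c$ for every subspace $F$ of dimension at most two.

\emph{Step 3.} Take three independent such normals $\mathbf n_1,\mathbf n_2,\mathbf n_3$. Let $V$ be the volume of the parallelepiped they span, and $\Pi$ the projection onto their span. Applying Step 2 twice gives $\E V\ge c$. The squared singular values of the matrix $(\mathbf n_1,\mathbf n_2,\mathbf n_3)$ sum to $3$, so its smallest singular value is at least $2V/3$. Therefore
\[
N(\theta)=\frac{\sigma(K)}3\,\E\sum_{i=1}^3|\theta\cdot\mathbf n_i|\ge\frac{2\sigma(K)}9\,\E\big[V|\Pi\theta|\big].
\]
For $\theta$ uniform on the sphere and a fixed projection of rank three, $\E_\theta|\Pi\theta|^{-2}=d-2$. Jensen's inequality, for the law of the normals weighted by $V/\E V$, now gives $\E_\theta N(\theta)^{-2}\le Cd/\sigma(K)^2$.

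Finally we test the Poincar\'e inequality of $\cH:=\cH_{K,\Id}$ on the coordinates. By \eqref{eq:chord},
\[
\frac db\le\sum_{i=1}^d\Var_K(x_i)\le\trel(\cH)\sum_{i=1}^d\cE(\cH,x_i)=\trel(\cH)\,\frac{\E_\theta\E_K\ell_\theta^2}{12}\le\trel(\cH)\,\frac{Cd}{\sigma(K)^2}.\qedhere
\]
\end{proof}

\end{document}
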